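\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Leave-One-Out Variances Determine the Conditioning of\\ ReLU NTK Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be the infinite-width ReLU NTK Gram matrix of $n$ distinct unit vectors in $\mathbb{R}^d$ that share a bias coordinate, and let $\ell_i:=1/(H^{-1})_{ii}$ be the leave-one-out variance of the $i$th point. We prove that $H\succeq c\diag(\ell_1,\ldots,\ell_n)$ on every such data set, with a universal constant $c>0$. Hence $\lambda_{\min}(H)=\Theta(\min_i\ell_i)$, and the worst binary labels require only a constant factor more norm to interpolate than random labels. We also show that the output-layer Gram matrix $\Sigma$ satisfies $\lambda_{\min}(H)^3\lesssim\lambda_{\min}(\Sigma)\lesssim\lambda_{\min}(H)^2$, with both exponents attained. Without a bias, the worst-case ratio between $\min_i\ell_i$ and $\lambda_{\min}(H)$ is $\Theta(d)$.
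\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) of Jacot, Gabriel, and Hongler~\cite{jgh18} describes the training of a wide network near its initialization. For a two-layer ReLU network and unit inputs $x_1,\ldots,x_n\in\mathbb{R}^d$, the hidden and output weights contribute the Gram matrices
\[
H_{ij}:=\E_w[x_i^\top x_j\mathbf{1}\{w^\top x_i\ge0\}\mathbf{1}\{w^\top x_j\ge0\}],
\qquad
\Sigma_{ij}:=\E_w[(w^\top x_i)_+(w^\top x_j)_+],
\]
where $w\sim\mathcal{N}(0,I_d)$. The eigenvalue $\lambda_{\min}(H)$ sets the rate in convergence guarantees~\cite{dzps19}. The form $y^\top H^{-1}y$ is the least squared norm of an interpolant of the labels $y$, and it enters generalization bounds~\cite{adhlw19}.

We call a data set \emph{biased} if its points are distinct unit vectors with a common first coordinate $b\ge1/2$. Appending such a coordinate is the usual way to give the neurons a bias, and it is the normalization of~\cite{als19}.

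Song~\cite[Lemmas~2.1 and~2.2]{son26} proved that $\lambda_{\min}(H)\gtrsim\Delta_\pm/\sqrt{\log n}$, where $\Delta_\pm$ is the least value of $\|x_i\pm x_j\|_2$ over $i\ne j$, and matched this bound with biased data built from linear codes. A regular simplex with the same $n$ and $\Delta_\pm$ has $\lambda_{\min}(H)\asymp\Delta_\pm$, so separation does not determine the eigenvalue. The eigenvectors in Song's construction are characters of the code, with equal weight on all $n$ points. This suggests that the ill-conditioning is a collective effect. We ask whether it ever is:
\begin{center}
{\it Can $H$ be much worse conditioned than any single data point reveals?}
\end{center}

To make this precise, define the \emph{leave-one-out variances} of a matrix $K\succeq0$ by
\[
\ell_i(K):=\min\{z^\top Kz:z_i=1\}=\max\{\tau:K\succeq\tau e_ie_i^\top\},
\qquad
\ell_{\min}(K):=\min_i\ell_i(K).
\]
Thus $\ell_i(K)$ is the squared distance from the $i$th feature vector to the span of the others. It equals $1/(K^{-1})_{ii}$ when $K$ is invertible. For general matrices, the inequalities $\ell_{\min}/n\le\lambda_{\min}\le\ell_{\min}$ cannot be improved.

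Earlier work narrows this range for $H$. On biased data $\ell_{\min}(H)\lesssim\Delta_\pm$, so Song's theorem gives
\[
\lambda_{\min}(H)\gtrsim\frac{\ell_{\min}(H)}{\sqrt{\log n}}.
\]
The bound of Liu, Mao, and Xu~\cite[Theorem~1]{lmx25} replaces $\sqrt{\log n}$ by a function of $d$. The closest result that is free of both $n$ and $d$ comes from interpolation theory. Chalmoukis, Dayan, and Hartz~\cite[Proposition~2.7 and Theorem~4.1]{cdh23} used the solution of the Kadison--Singer problem to prove $\lambda_{\min}\gtrsim\ell_{\min}^3$ for normalized Gram matrices of complete Pick kernels. On biased data the NTK is equivalent to such a kernel, so $\lambda_{\min}(H)\gtrsim\ell_{\min}(H)^3$. Kernels of different smoothness, such as those of $H$ and $\Sigma$, were compared in the Euclidean setting by Wenzel and Iske~\cite[Theorem~9]{wi24}, with factors that depend on the dimension and the separation.

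We show that only a constant is lost, and we prove this as a matrix inequality in which each point keeps its own variance. The proof starts from the Hadamard-power expansion used in~\cite{son26}. Its main step replaces a function that vanishes at all data points but one by a smoother function with the same zeros, at a cost independent of the dimension. The extra smoothness lets us add up the estimates obtained at different scales.

\begin{theorem}[combination of Lemmas~\ref{lem:relu}, \ref{lem:higher}, and~\ref{lem:unbiased}]
\label{thm:main}
There are universal constants $c,C>0$ such that the following hold for every biased data set.
\begin{enumerate}
\item[(i)] $H\succeq c\diag(\ell_i(H))$. In particular, $c\,\ell_{\min}(H)\le\lambda_{\min}(H)\le\ell_{\min}(H)$, and
\[
\max_{y\in\{\pm1\}^n}y^\top H^{-1}y\le C\E_{y\sim\{\pm1\}^n}[y^\top H^{-1}y].
\]
\item[(ii)] $\Sigma\succeq c\diag(\ell_i(H)^3)$, and $c\,\lambda_{\min}(H)^3\le\lambda_{\min}(\Sigma)\le C\lambda_{\min}(H)^2$.
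\item[(iii)] Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $H$ and $\ell_{(1)}\le\cdots\le\ell_{(n)}$ its sorted leave-one-out variances. For every $j$, we have $\frac12\lambda_{\lceil cj\rceil}\le\ell_{(j)}\le C\lambda_j$. Moreover, one can delete fewer than $j$ points so that the smallest eigenvalue becomes at least $c(\lambda_1+\cdots+\lambda_j)/j$.
\end{enumerate}
For arbitrary unit vectors in $\mathbb{R}^d$, we have $\lambda_{\min}(H)\ge c\,\ell_{\min}(H)/d$.
\end{theorem}

Section~\ref{sec:bias} shows that the factor $d$ is necessary. Section~\ref{sec:output} shows that both exponents in (ii) are attained and that (i) fails for $\Sigma$ by the largest possible factor.

\section{Proofs of the Leave-One-Out Bounds}
\label{sec:proofs}

Let $x_1,\ldots,x_n$ be arbitrary unit vectors; the bias is not needed until Lemma~\ref{lem:relu}. Let $G_{ij}:=x_i^\top x_j$. We write $\circ$ for the entrywise product, $J=G^{\circ0}$ for the all-ones matrix, and $I_S:=\sum_{i\in S}e_ie_i^\top$. A correlation matrix is a positive semidefinite matrix with unit diagonal. The Schur product theorem is used throughout. Constants $c,C$ may change from line to line and may depend on fixed exponents, but never on $n$, $d$, the data, or the scale $N$.

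For $\alpha>0$, $s>1/2$, and an integer $N\ge1$, put $\omega_r:=1+r/N$ and
\[
M_\alpha:=\sum_{r\ge0}(r+1)^{-1-\alpha}G^{\circ r},
\qquad
A_{N,s}:=\frac1N\sum_{r\ge0}\omega_r^{-2s}G^{\circ r},
\qquad
U_N:=\frac1N\sum_{r=0}^{N-1}G^{\circ r}.
\]
Comparison with an integral gives
\begin{equation}
\label{eq:mass}
c\le\frac1N\sum_{r\ge0}\omega_r^{-2s}\le C.
\end{equation}
Dividing $M_\alpha$ and $A_{N,s}$ by their constant diagonal entries gives correlation matrices $\bar M_\alpha$ and $\bar A_{N,s}$.

The first lemma turns pointwise information into a matrix inequality. Products of two interpolants play a similar role in~\cite{cdh23}, and the square root in part (b) is the ``pretty good measurement'' of quantum state discrimination~\cite{hw94}.

\begin{lemma}[Hadamard products]
\label{lem:hadamard}
Let $K$ and $K'$ be correlation matrices.
\begin{enumerate}
\item[(a)] $1-\ell_i(K\circ K')\le(1-\ell_i(K))(1-\ell_i(K'))$ for every $i$.
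\item[(b)] If $\ell_i(K)\ge3/4$ for every $i\in S$, then $K\circ K\succeq\frac14I_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $(K-\ell_i(K)e_ie_i^\top)\circ(K'-\ell_i(K')e_ie_i^\top)$ is positive semidefinite. It agrees with $K\circ K'$ except at the entry $(i,i)$, where it equals $(1-\ell_i(K))(1-\ell_i(K'))$. This proves (a).

For (b), we may assume that $K$ is invertible, by passing to $(1-\varepsilon)K+\varepsilon I$ and letting $\varepsilon\to0$. The Schur complement $B:=((K^{-1})_{SS})^{-1}$ satisfies
\[
K\succeq B\oplus0,\qquad B_{ii}\le1,\qquad (B^{-1})_{ii}\le4/3.
\]
Let $R:=B^{1/2}$, with columns $R_k$. Jensen's inequality in an eigenbasis of $B$ gives $R_{ii}^2\ge1/(B^{-1})_{ii}\ge3/4$. The nonnegative matrix $R\circ R$ has row sums $B_{ii}\le1$, so $R\circ R\succeq\frac12I$ by Gershgorin's theorem. Therefore
\[
B\circ B=\sum_{k,l}(R_k\circ R_l)(R_k\circ R_l)^\top\succeq(R\circ R)^2\succeq\frac14I,
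\]
where the second step keeps the terms with $k=l$. Finally, $K\circ K\succeq(B\circ B)\oplus0$.
\end{proof}

\begin{lemma}[Rescaling]
\label{lem:rescale}
Let $\alpha>0$, $\alpha\ne1$, and $\bar\alpha:=\min\{\alpha,1\}$. For positive integers $m,N$ with $m\le2N^{\bar\alpha}$,
\[
\bar M_\alpha^{\circ m}\circ U_N\preceq CA_{N,(1+\bar\alpha)/2}.
\]
\end{lemma}

\begin{proof}
Let $Z:=X_1+\cdots+X_m$, where the $X_j$ are independent and $\Pr[X_j=r]$ is proportional to $(r+1)^{-1-\alpha}$ for $r\ge0$. The coefficient of $G^{\circ r}$ on the left is $p_r/N$, where $p_r:=\Pr[r-N<Z\le r]$. Since $p_r\le1$, it suffices to prove $p_r\le C(N/r)^{1+\bar\alpha}$ for $r\ge2N$.

We use the standard truncation for heavy-tailed sums, at level $y:=\bar\alpha r/4$. Once the other summands are fixed, at most $N$ values of $X_j$ place $Z$ in $(r-N,r]$. Hence the outcomes in which some $X_j\ge y$ contribute at most
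\[
CmNr^{-1-\alpha}\le C(N/r)^{1+\bar\alpha}.
\]
In the remaining outcomes, the independent variables $X_j\mathbf{1}\{X_j<y\}\in[0,y]$ have sum at least $r/2$. Their total mean $\mu$ is at most $Cmr^{1-\bar\alpha}$. By the Chernoff bound, these outcomes contribute at most
\[
(2e\mu/r)^{r/(2y)}=(2e\mu/r)^{2/\bar\alpha}\le C(N/r)^2\le C(N/r)^{1+\bar\alpha}.
\qedhere
\]
\end{proof}

We next describe $\ell_i(A_{N,s})$ in terms of functions. Write a real formal power series on $\mathbb{R}^d$ as $f=\sum_rf_{[r]}$, with $f_{[r]}$ homogeneous of degree $r$. We identify $f_{[r]}$ with the symmetric tensor for which $f_{[r]}(x)=\langle f_{[r]},x^{\otimes r}\rangle$, and $\|f_{[r]}\|$ denotes its Frobenius norm. A product of homogeneous polynomials is their symmetrized tensor product. Symmetrization is an orthogonal projection, so $\|f_{[r]}g_{[r']}\|\le\|f_{[r]}\|\|g_{[r']}\|$. For real $s$, define
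\[
\|f\|^2:=\sum_r\|f_{[r]}\|^2,
\qquad
\|f\|_W:=\sum_r\|f_{[r]}\|,
\qquad
\|f\|_{(s)}^2:=N\sum_r\omega_r^{2s}\|f_{[r]}\|^2.
\]
A series with $\|f\|_W<\infty$ converges absolutely at each unit vector $x$, with $|f(x)|\le\|f\|_W$. For $s>1/2$ and real $p\le s$, we have
\begin{equation}
\label{eq:product}
\|f\|_W\le C\|f\|_{(s)},
\qquad
\|fg\|_{(p)}\le C\|f\|_{(s)}\|g\|_{(p)}.
\end{equation}
The first bound follows from Cauchy--Schwarz and~\eqref{eq:mass}. For the second, observe that
\[
\omega_{r+r'}^p\le C(\omega_{r'}^p+\omega_r^s\omega_{r'}^{p-s}).
\]
Indeed, the first term suffices when $p\le0$ or $r\le r'$, and the second suffices otherwise. Young's convolution inequality then bounds $\|fg\|_{(p)}$ by $C\|f\|_W\|g\|_{(p)}+C\|f\|_{(s)}\sum_r\omega_r^{p-s}\|g_{[r]}\|$. The last sum is at most $C\|g\|_{(p)}$, again by Cauchy--Schwarz and~\eqref{eq:mass}.

The matrix $A_{N,s}$ is the Gram matrix of the evaluations at $x_1,\ldots,x_n$ on the Hilbert space with norm $\|\cdot\|_{(s)}$. Consequently,
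\begin{equation}
\label{eq:dual}
\ell_i(A_{N,s})=\max\{u(x_i)^2:\|u\|_{(s)}\le1,\ u(x_l)=0\text{ for all }l\ne i\}.
\end{equation}

Arveson~\cite{arv98} showed that, in the norm $\|\cdot\|$, multiplication by a polynomial is normal modulo compact operators. The next lemma rests on a one-sided, dimension-free form of this fact, inequality~\eqref{eq:normal} below.

\begin{lemma}[Approximate division]
\label{lem:divide}
Let $k,L\ge1$ be integers and let $t\ge2kL$. Suppose that $P$ has degree at most $k$ and $\|P\|_W\le1$, and that all terms of $v$ have degrees in $[t,2t]$. Then there is a polynomial $q$ with
\[
\|q\|\le\sqrt L\,\|v\|,
\qquad
\|Pv-P^2q\|\le\sqrt{2/L}\,\|v\|,
\]
such that all terms of $q$ and of $Pv-P^2q$ have degrees in $[t/2,3t]$.
\end{lemma}

\begin{proof}
On the Hilbert space with norm $\|\cdot\|$, let $T_a$ be multiplication by $P_{[a]}$ and let $T:=\sum_aT_a$. Then $\|T\|\le\|P\|_W\le1$. The adjoint $T_a^*$ contracts any $a$ slots of a symmetric tensor against $P_{[a]}$. We claim that every polynomial $\rho$ whose terms have degree at least $kL$ satisfies
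\begin{equation}
\label{eq:normal}
\|T\rho\|^2\le\|T^*\rho\|^2+\frac1L\|\rho\|^2.
\end{equation}

For $0\le\nu<L$, let $V_\nu(a,r)$ be the tensor $P_{[a]}\otimes\rho_{[r]}$ with its slots reordered so that $P_{[a]}$ occupies slots $\nu k+1,\ldots,\nu k+a$. This is possible because $r\ge kL$. Put $V_\nu:=\sum_{a,r}V_\nu(a,r)$, viewed in the orthogonal sum of all tensor powers of $\mathbb{R}^d$. The symmetrization of $V_\nu$ is $T\rho$, and
\[
\|V_\nu\|\le\sum_a\|P_{[a]}\|\|\rho\|\le\|\rho\|.
\]
If $\nu\ne\nu'$, the slots of $P_{[a]}$ in $V_\nu(a,r)$ are disjoint from those of $P_{[a']}$ in $V_{\nu'}(a',r')$. In the inner product, each is therefore contracted against the other tensor's factor of $\rho$. By the symmetry of these factors,
\[
\langle V_\nu(a,r),V_{\nu'}(a',r')\rangle=\langle T_{a'}^*\rho_{[r]},T_a^*\rho_{[r']}\rangle,
\]
with both sides zero unless $a+r=a'+r'$. Summing gives $\langle V_\nu,V_{\nu'}\rangle=\|T^*\rho\|^2$. Expanding the right-hand side of $\|T\rho\|^2\le\|L^{-1}\sum_\nu V_\nu\|^2$ now proves~\eqref{eq:normal}.

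Set
\[
q:=T^*\sum_{j=0}^{L-1}(I-TT^*)^jv,
\qquad
\rho:=v-Tq=(I-TT^*)^Lv.
\]
Each of $T$, $T^*$, and $TT^*$ changes degrees by at most $k$. Hence $q$ and $T\rho=Pv-P^2q$ have degrees in $[t/2,3t]$, and $\rho$ has degrees at least $t-kL\ge kL$. For $\xi\in[0,1]$,
\[
\xi\Big(\sum_{j<L}(1-\xi)^j\Big)^2\le L,
\qquad
\xi(1-\xi)^{2L}\le\frac1L.
\]
The spectral theorem for $TT^*$ thus gives $\|q\|^2\le L\|v\|^2$, $\|T^*\rho\|^2\le\|v\|^2/L$, and $\|\rho\|\le\|v\|$. Applying~\eqref{eq:normal} finishes the proof.
\end{proof}

We now raise the smoothness index $s$. In one complex variable, it is classical that Lipschitz analytic functions on the disc have the same zero sets as analytic functions that are smooth up to the boundary~\cite{tw71}. That theory uses inner--outer factorization. We work with the logarithmic derivative instead.

\begin{lemma}[Smoothing]
\label{lem:smooth}
For all $s,s^*>1/2$ and $\theta>0$, there is $\theta^*>0$, depending only on $s$, $s^*$, and $\theta$, such that
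\[
\ell_i(A_{N,s})\ge\theta
\quad\Longrightarrow\quad
\ell_i(A_{N,s^*})\ge\theta^*.
\]
\end{lemma}

\begin{proof}
Let $\gamma:=\min\{1,s-1/2\}/16$. We prove
\begin{equation}
\label{eq:step}
\ell_i(A_{N,s+\gamma})\ge c\,\ell_i(A_{N,s})^2.
\end{equation}
Since $\gamma$ is nondecreasing in $s$ and $A_{N,s}$ is nonincreasing in $s$, finitely many applications of~\eqref{eq:step} give the lemma.

Put $s':=s-8\gamma$ and $p:=s-1+\gamma$, so that $s'>1/2$ and $p\le s'$. Take a maximizer in~\eqref{eq:dual} and multiply it by a small constant. By~\eqref{eq:product}, we obtain a function $u$ that vanishes at $x_l$ for $l\ne i$ and satisfies
\[
\|u\|_{(s)}\le1,\qquad\|u\|_W\le1,\qquad u(x_i)^2\ge c\,\ell_i(A_{N,s}).
\]
The operator $\partial f:=\sum_r(r/N)f_{[r]}$ obeys the product rule, and $\|\partial u\|_{(s-1)}\le1$. Decompose
\[
\partial u=v_0+\sum_{j\ge12}v_j,
\]
where $v_0$ has degrees below $2^{12}N$ and $v_j$ has degrees in $[2^jN,2^{j+1}N)$.

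For $j\ge12$, set
\[
t_j:=2^jN,\qquad k_j:=\lceil2^{j/2}\rceil N,\qquad L_j:=\lceil2^{4\gamma j}\rceil.
\]
Then $2k_jL_j\le8\cdot2^{3j/4}N\le t_j$. Write $u=P_j+R_j$, where $P_j$ collects the terms of degree at most $k_j$. Let $q_j$ be the polynomial that Lemma~\ref{lem:divide} provides for $P_j$ and $v_j$. On the degrees in $[t_j/2,3t_j]$ we have $\omega_r\asymp2^j$. Together with $\|v_j\|_{(s-1)}\le1$, this gives
\[
\|v_j\|_{(p)}\le C2^{\gamma j},
\qquad
\|q_j\|_{(p)}\le C2^{3\gamma j},
\qquad
\|P_jv_j-P_j^2q_j\|_{(p)}\le C2^{-\gamma j}.
\]
On the degrees of $R_j$ we have $\omega_r\ge2^{j/2}$, so $\|R_j\|_{(s')}\le2^{-4\gamma j}$. Applying~\eqref{eq:product} with index $s'$ to the identity
\[
uv_j-u^2q_j=(P_jv_j-P_j^2q_j)+R_jv_j-R_j(u+P_j)q_j
\]
yields
\begin{equation}
\label{eq:error}
\|uv_j-u^2q_j\|_{(p)}\le C2^{-\gamma j}.
\end{equation}

Let $h_j$ be the polynomial with zero constant term and $\partial h_j=q_j$. Since $s'-1=p-9\gamma$,
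\[
\|h_j\|_{(s')}\le C\|q_j\|_{(s'-1)}\le C2^{-6\gamma j}.
\]
Hence $h:=\sum_{j\ge12}h_j$ satisfies $\|h\|_{(s')}\le C$. Each degree occurs in only finitely many $h_j$, so $\partial h=\sum_jq_j$. Summing~\eqref{eq:error} and using $\|uv_0\|_{(p)}\le C$, we find
\[
\|u\,\partial u-u^2\partial h\|_{(p)}\le C.
\]

Now define $F:=u^2e^{-2h}$. The exponential series and~\eqref{eq:product} give $\|e^{-2h}-1\|_{(s')}\le C$. Multiplication by $e^{-2h}$ therefore increases $\|\cdot\|_{(p)}$ by at most a constant factor. Since
\[
\partial F=2e^{-2h}(u\,\partial u-u^2\partial h),
\]
we conclude that
\[
\|F\|_{(s+\gamma)}=\|F\|_{(p+1)}\le\|F\|_{(p)}+\|\partial F\|_{(p)}\le C.
\]
The function $F$ vanishes at $x_l$ for $l\ne i$. Also $F(x_i)\ge c\,u(x_i)^2$, because $|h(x_i)|\le\|h\|_W\le C$. Inequality~\eqref{eq:step} follows from~\eqref{eq:dual}.
\end{proof}

\begin{lemma}[Diagonal lower bound]
\label{lem:diagonal}
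Let $\alpha,\beta>0$, $\alpha\ne1$, and $\bar\alpha:=\min\{\alpha,1\}$. For arbitrary unit vectors,
\[
M_\beta\succeq c\diag\big(\ell_i(M_\alpha)^{\beta/\bar\alpha}\big),
\]
where $c>0$ depends only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
For $N=2,4,8,\ldots$, let
\[
S_N:=\{i:N^{-\bar\alpha}<\ell_i(\bar M_\alpha)\le(N/2)^{-\bar\alpha}\}.
\]
These sets partition the indices with $\ell_i(M_\alpha)>0$. Fix $N$, and put $m:=\lceil N^{\bar\alpha}\rceil$ and $s:=1+\beta$. For $i\in S_N$, we obtain in turn
\[
\ell_i(\bar M_\alpha^{\circ m}\circ U_N)\ge1-\frac1e,
\qquad
\ell_i(A_{N,(1+\bar\alpha)/2})\ge c,
\qquad
\ell_i(\bar A_{N,s})\ge c.
\]
The first bound follows from Lemma~\ref{lem:hadamard}(a), the second from Lemma~\ref{lem:rescale}, and the third from Lemma~\ref{lem:smooth} and~\eqref{eq:mass}. By both parts of Lemma~\ref{lem:hadamard}, there is an integer $\nu$, depending only on $\alpha$ and $\beta$, such that
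\[
\bar A_{N,s}^{\circ2\nu}\succeq\frac14I_{S_N}.
\]

If $a+a'=r$, then $\max\{\omega_a,\omega_{a'}\}\ge\omega_r/2$. Hence~\eqref{eq:mass} gives
\[
\frac1{N^2}\sum_{a+a'=r}\omega_a^{-2s}\omega_{a'}^{-2s}\le\frac CN\omega_r^{-2s},
\]
and so $\bar A_{N,s}\circ\bar A_{N,s}\preceq C\bar A_{N,s}$. Using this inequality $2\nu-1$ times shows that $A_{N,s}\succeq cI_{S_N}$.

It remains to add the scales. Since $2s>1+\beta$, splitting at $N=r+1$ leaves two geometric sums, and
\[
\sum_{N=2,4,8,\ldots}N^{-1-\beta}(1+r/N)^{-2s}\le C(r+1)^{-1-\beta}.
\]
Therefore
\[
M_\beta\succeq c\sum_NN^{-\beta}A_{N,s}\succeq c\sum_NN^{-\beta}I_{S_N}\succeq c\diag\big(\ell_i(M_\alpha)^{\beta/\bar\alpha}\big),
\]
where the last step follows from the definition of $S_N$.
\end{proof}

In particular, $\ell_i(M_\alpha)^{1/\alpha}\asymp\ell_i(M_\beta)^{1/\beta}$ for $0<\alpha,\beta<1$. All of these kernels thus assign the same scale to each data point, in every dimension.

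\begin{lemma}[ReLU kernels]
\label{lem:relu}
Every biased data set satisfies parts (i) and (ii) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
For two inputs at angle $\phi$, the entries of $H$ and $\Sigma$ are, respectively~\cite{cs09},
\begin{equation}
\label{eq:closed}
\frac{(\pi-\phi)\cos\phi}{2\pi}
\qquad\text{and}\qquad
\frac{\sin\phi+(\pi-\phi)\cos\phi}{2\pi}.
\end{equation}
Let $a_k:=4^{-k}\binom{2k}{k}/(2k+1)\asymp(k+1)^{-3/2}$ be the Taylor coefficients of $\arcsin$. Expanding~\eqref{eq:closed} in powers of $\cos\phi$ gives
\begin{equation}
\label{eq:series}
H=\frac G4+\frac1{2\pi}\sum_{k\ge0}a_kG^{\circ(2k+2)},
\qquad
\Sigma=\frac J{2\pi}+\frac G4+\frac1{2\pi}\sum_{k\ge0}\frac{a_k}{2k+2}G^{\circ(2k+2)}.
\end{equation}
On biased data $G^{\circ r}\to I$, so both matrices are positive definite. The bias also gives $G\succeq J/4$, and hence $G^{\circ r}\preceq4G^{\circ(r+1)}$. Each power missing from~\eqref{eq:series} is thus controlled by the next one. It follows that
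\[
cM_{1/2}\preceq H\preceq CM_{1/2},
\qquad
cM_{3/2}\preceq\Sigma\preceq CM_{3/2}.
\]
Each $\ell_i$ is monotone in the semidefinite order. Lemma~\ref{lem:diagonal} with $(\alpha,\beta)=(\frac12,\frac12)$, $(\frac12,\frac32)$, and $(\frac32,\frac12)$ therefore gives
\[
H\succeq c\diag(\ell_i(H)),
\qquad
\Sigma\succeq c\diag(\ell_i(H)^3),
\qquad
H\succeq c\diag(\ell_i(\Sigma)^{1/2}).
\]
The eigenvalue bounds follow because $\ell_i\ge\lambda_{\min}$. Inverting the first inequality shows that $y^\top H^{-1}y\le C\tr H^{-1}$ for every sign vector $y$. The trace is the mean of $y^\top H^{-1}y$ over uniform signs.
\end{proof}

\begin{lemma}[Higher eigenvalues]
\label{lem:higher}
Every biased data set satisfies part (iii) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Let $D:=\diag(\ell_i(H))$, so that $D\preceq C_1H$ for a universal $C_1$. The min--max principle gives $\ell_{(j)}\le C_1\lambda_j$. The matrix $D^{1/2}H^{-1}D^{1/2}$ has unit diagonal and norm at most $C_1$. Its principal submatrix on the indices of the $j$ smallest variances has trace $j$, so at least $j/(2C_1)$ of its eigenvalues are at least $1/2$. By the min--max principle, $H^{-1}$ has at least as many eigenvalues that are at least $1/(2\ell_{(j)})$. Hence $\lambda_{\lceil j/(2C_1)\rceil}\le2\ell_{(j)}$.

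To choose the deleted points we maximize a determinant, as in rank-revealing factorizations~\cite{ge96}. Put $\mu:=(\lambda_1+\cdots+\lambda_j)/(2j)$, and let $S$ maximize $\det(H_{SS}/\mu)$ over all index sets, with the empty determinant equal to $1$. Removing an index cannot increase this determinant, so $\ell_{\min}(H_{SS})\ge\mu$. Adding an index cannot increase it either, so the Schur complement $Q$ of $H_{SS}$ in $H$ has diagonal entries at most $\mu$.

Since $Q^{-1}$ is a principal submatrix of $H^{-1}$, interlacing shows that the $l$th smallest eigenvalue of $Q$ is at least $\lambda_l$. If $Q$ had at least $j$ rows, its mean eigenvalue would be at least $2\mu$, contradicting the bound on its diagonal. Thus $S$ omits fewer than $j$ points. Lemma~\ref{lem:relu}, applied to the points in $S$, gives $\lambda_{\min}(H_{SS})\ge c\mu$.
\end{proof}

\section{Biased versus Unbiased Data}
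\label{sec:bias}

Without a bias, ill-conditioning can be collective. The following example extends the hexagon of~\cite[Section~3]{son26} to every dimension. For $d\ge2$, let $u_1,\ldots,u_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb{R}^d$, and take the $n=2d+2$ points $\pm u_i$. Write
\[
H^{\mathrm{ev}}:=H-G/4
\]
for the even part of the series~\eqref{eq:series}. This matrix consists of four equal blocks, which are positive definite because $|u_i^\top u_j|<1$ for $i\ne j$. Hence
\[
\ker H=\ker H^{\mathrm{ev}}\cap\ker G=\Big\{(y,-y):\sum_iy_iu_i=0\Big\},
\]
and this space is spanned by one sign vector $z$.

Perturb the points by at most $\varepsilon$ so that no two are antipodal. The resulting matrices $H_\varepsilon$ are positive definite by~\eqref{eq:series}, and they converge to $H$ as $\varepsilon\to0$. Consequently $\lambda_{\min}(H_\varepsilon)H_\varepsilon^{-1}\to zz^\top/n$, and
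\[
\frac{\lambda_{\min}(H_\varepsilon)}{\ell_{\min}(H_\varepsilon)}\longrightarrow\frac1{2d+2}.
\]
The next lemma shows that this loss is due to the linear term alone, and that its order is the worst possible.

\begin{lemma}[Arbitrary unit vectors]
\label{lem:unbiased}
For all unit vectors $x_1,\ldots,x_n\in\mathbb{R}^d$,
\[
H^{\mathrm{ev}}\succeq c\diag(\ell_i(H^{\mathrm{ev}}))
\qquad\text{and}\qquad
\lambda_{\min}(H)\ge\frac cd\,\ell_{\min}(H).
\]
\end{lemma}

\begin{proof}
In this proof, $\bar M:=\bar M_{1/2}$, $U_N$, and $A_{N,s}$ are formed from the unit vectors $x_i\otimes x_i$, whose Gram matrix is $G^{\circ2}$. By~\eqref{eq:series}, there is a universal $C_0\ge1$ with
\[
c\,G^{\circ2}\circ\bar M\preceq H^{\mathrm{ev}}\preceq C_0\bar M.
\]
Entrywise multiplication by a correlation matrix preserves the semidefinite order and fixes diagonal matrices. Thus, for a diagonal matrix $D$ with entries of either sign,
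\begin{equation}
\label{eq:transfer}
\bar M\succeq D\quad\Longrightarrow\quad H^{\mathrm{ev}}\succeq cD.
\end{equation}
The first claim follows from Lemma~\ref{lem:diagonal}, \eqref{eq:transfer}, and $\ell_i(\bar M)\ge\ell_i(H^{\mathrm{ev}})/C_0$.

For the second claim, we may assume that $\tau:=\ell_{\min}(H)$ is positive. Note that $\tau\le H_{11}=1/2$. Put $m:=\lceil8C_0/\tau\rceil$ and $\mu:=1/(16m)$. The matrix
\[
W:=(H^{\mathrm{ev}}+\mu I)^{-1}-(H+\mu I)^{-1}
\]
is positive semidefinite, with rank at most $d$ and norm at most $1/\mu$. Its trace is at most $d/\mu$, so $B:=\{i:W_{ii}>1/\tau\}$ has size at most $d\tau/\mu\le Cd$.

For $i\notin B$, we have $\ell_i(H^{\mathrm{ev}}+\mu I)\ge\tau/2$. The correlation matrix $K:=(\bar M+\mu I)/(1+\mu)$ therefore satisfies $\ell_i(K)\ge\tau/(4C_0)\ge2/m$. It follows that
\[
\frac14(I-I_B)\preceq K^{\circ2m}\preceq\bar M^{\circ2m}+\frac18I.
\]
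The first step uses both parts of Lemma~\ref{lem:hadamard} and $1-e^{-2}>3/4$. The second uses $K^{\circ2m}=\eta\bar M^{\circ2m}+(1-\eta)I$, where $\eta:=(1+\mu)^{-2m}\ge7/8$.

Take $N:=4m^2$ and multiply entrywise by $U_N$. Lemma~\ref{lem:rescale} and the identity $N^{-1}\omega_r^{-3/2}=N^{1/2}(N+r)^{-3/2}$ give
\[
\frac18I-\frac14I_B\preceq\bar M^{\circ2m}\circ U_N\preceq CA_{N,3/4}\preceq Cm\bar M.
\]
By~\eqref{eq:transfer}, the left-hand side is also at most $CmH^{\mathrm{ev}}\preceq CmH$. Finally, $e_ie_i^\top\preceq H/\tau$ for every $i$, so $I_B\preceq|B|H/\tau$. Together these bounds give $I\preceq C(d/\tau)H$.
\end{proof}

\section{Hidden versus Output Weights}
\label{sec:output}

By~\eqref{eq:closed}, the entry of $\Sigma$ at angle $\phi$ is $\frac12\cos\phi+O(\phi^3)$. For a fixed number of points at mutual distance $O(\varepsilon)$, this means that
\begin{equation}
\label{eq:flat}
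\Sigma=G/2+O(\varepsilon^3).
\end{equation}

Both exponents in Theorem~\ref{thm:main}(ii) occur on the circle $x(t):=(1,\cos t,\sin t)/\sqrt2$. For the two points $x(0)$ and $x(\varepsilon)$, \eqref{eq:closed} gives
\[
\lambda_{\min}(H)\asymp\varepsilon,
\qquad
\lambda_{\min}(\Sigma)\asymp\varepsilon^2.
\]
After adding $x(-\varepsilon)$, we still have $\lambda_{\min}(H)\asymp\varepsilon$, by interlacing and the bound $\lambda_{\min}(H)\ge\Delta_\pm/(70\sqrt{\log n})$ of~\cite[Lemma~2.1]{son26}. However, $\|x(-\varepsilon)-2x(0)+x(\varepsilon)\|_2=O(\varepsilon^2)$. Testing~\eqref{eq:flat} on the vector $(1,-2,1)$ then gives $\lambda_{\min}(\Sigma)=O(\varepsilon^3)$.

The expansion~\eqref{eq:flat} also shows that Theorem~\ref{thm:main}(i) has no analogue for $\Sigma$, even on biased data. Fix an even $n\ge4$ and a sign vector $z$ with zero sum. Let $u_1,\ldots,u_n$ be a regular simplex inscribed in the unit sphere of $\mathbb{R}^{n-1}$, and set $x_i:=(\sqrt{1-\varepsilon^2},\varepsilon z_iu_i)$. Then
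\[
G=(1-\varepsilon^2)J+\frac{\varepsilon^2n}{n-1}\Big(I-\frac{zz^\top}n\Big).
\]
Thus $Gz=0$, and the other eigenvalues of $G$ are at least $\varepsilon^2$. By~\eqref{eq:flat}, as $\varepsilon\to0$ the smallest eigenvalue of $\Sigma$ is $O(\varepsilon^3)$, the others are $\Omega(\varepsilon^2)$, and the bottom eigenvector tends to $\pm z/\sqrt n$. Hence $\lambda_{\min}(\Sigma)\Sigma^{-1}\to zz^\top/n$, which gives
\[
\frac{\ell_{\min}(\Sigma)}{\lambda_{\min}(\Sigma)}\longrightarrow n,
\qquad
\frac{z^\top\Sigma^{-1}z}{\E_{y\sim\{\pm1\}^n}[y^\top\Sigma^{-1}y]}\longrightarrow n.
\]
Neither ratio can exceed $n$ for a positive definite matrix. So the worst labels can cost nearly $n$ times as much squared norm as random labels when only the output weights are trained, whereas training the hidden weights keeps this ratio bounded on every biased data set.

\end{document}
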